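\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}
\begin{frontmatter}

\title{Optimal ranges of Cram\'er moderate deviations for quantile estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the density is positive and Lipschitz near a quantile, the normal approximation for the sample quantile has vanishing relative error up to $o(n^{1/6})$ standard errors. We find the widest range that a possibly randomized estimator can attain, uniformly over a class of such densities, when the variance of the normal law is multiplied by a bounded factor $1+\eps_n\geq1$. With the true standard error as normalization, the range is exactly $o(n^{1/6}+(n\eps_n)^{1/4})$. With the largest standard error in the class, it is exactly $o(n^{1/6}+\eps_n^{1/2}n^{1/3})$. Thus no estimator improves on $n^{1/6}$ when $\eps_n=0$, while a vanishing increase of the variance can widen the range by a power of $n$.
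\end{abstract}

\begin{keyword}
sample quantiles, Cram\'er moderate deviations, minimax lower bounds, randomized estimators
\MSC primary 60F10; 62G20; secondary 62G30
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and density $f$, and let $X_{(1)}\leq\dots\leq X_{(n)}$ be their order statistics. Fix $0<p<1$. The population and sample quantiles of order $p$ are
$$x_p=\inf\{x:F(x)\geq p\}\qquad\text{and}\qquad x_{n,p}=X_{(\lceil np\rceil)}.$$
We write $\sigma_p=\sqrt{p(1-p)}$, $\sigma_F=\sigma_p/f(x_p)$ and $\Pb=1-\Phi$, where $\Phi$ is the standard normal distribution function.

The normal approximation for $\sqrt n(x_{n,p}-x_p)/\sigma_F$ has been refined in several ways. Reiss \cite{R74,R76} obtained a Berry--Esseen bound and Edgeworth expansions. Hall and Sheather \cite{HS88} and Ho and Lee \cite{HL05} studied Studentized versions at fixed confidence levels. Xu and Miao \cite{XM11} proved moderate and large deviation principles. Assuming that $f(x_p)>0$ and that $f'$ is bounded near $x_p$, Fan \cite{F23} proved that
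\begin{equation}\label{fan}
\ln\frac{\PP\big(\pm\sqrt n(x_{n,p}-x_p)/\sigma_F\geq t\big)}{\Pb(t)}=O\Big(\frac{1+t^3}{\sqrt n}\Big),\qquad 0\leq t=o(\sqrt n).
\end{equation}
The relative error therefore vanishes for $t=o(n^{1/6})$.

For general estimators, Ermakov \cite{E12} established sharp local minimax lower bounds on moderate deviation probabilities in regular parametric models, for deviations of at most $o(n^{1/6})$ standard errors. Such bounds say how small the tails can be. They do not say how far the tails can remain normal, and we know of no earlier answer to this question for quantile estimators.

We answer it here, uniformly over a class of densities that are Lipschitz near $x_p$ and whose value at $x_p$ lies in a fixed interval. Randomized estimators are allowed. With the normalization of (\ref{fan}), no estimator improves on the range $o(n^{1/6})$. This changes if the normal law is given slightly more variance. If the variance is multiplied by a bounded factor $1+\eps_n\geq 1$, the optimal range is
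$$o\big(n^{1/6}+(n\eps_n)^{1/4}\big)\qquad\text{or}\qquad o\big(n^{1/6}+\eps_n^{1/2}n^{1/3}\big),$$
according as one normalizes by $\sigma_F$ or by its maximum over the class.

The lower bounds apply the standard log-convexity of Laplace transforms to three suitably chosen populations. The estimators take one Newton step from an order statistic of random rank. Random ranks have been used before to obtain median unbiasedness, see Zieli\'nski \cite{Z04}, and the estimation of $1/f(x_p)$ by spacings is classical, see Bloch and Gastwirth \cite{BG68}. What we add is a law for the rank under which the curvature of $F^{-1}$ affects only a variable that is nearly independent of the main Gaussian term.

Section \ref{sec2} contains the statements and some comments on them, and Section \ref{sec3} contains the proofs.

\section{Main results}\label{sec2}

Fix $0<a<b$, $L>0$ and $r>0$ with $rb<\min\{p,1-p\}$. Let $\F$ be the class of distribution functions having a density $f$ with
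$$a\leq f(x_p)\leq b,\qquad |f(x)-f(y)|\leq L|x-y|\quad\text{for }x,y\in[x_p-r,x_p+r].$$
Put $\sigma_*=\sigma_p/a=\max_{F\in\F}\sigma_F$. An estimator is a measurable function of the sample and of an independent random element whose law does not depend on $F$. For an estimator $T$ and $\eps\geq0$, set
$$R_n^{(1)}=\frac{\sqrt n\,(T-x_p)}{\sigma_F\sqrt{1+\eps}},\qquad R_n^{(2)}=\frac{\sqrt n\,(T-x_p)}{\sigma_*\sqrt{1+\eps}}.$$
The first is the normalization of (\ref{fan}) when $\eps=0$. The second is known to the statistician, and so yields confidence intervals of fixed width. The best possible error on $[0,t]$ is
$$\Delta_n^{(i)}(t,\eps)=\inf_T\,\sup_{F\in\F}\,\sup_{0\leq x\leq t}\,\max_{\pm}\bigg|\ln\frac{\PP_F(\pm R_n^{(i)}\geq x)}{\Pb(x)}\bigg|,\qquad i=1,2.$$
Some uniformity in $F$ is needed, since for a single $F$ an exactly normal estimator can be produced without looking at the data.

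We begin with lower bounds for finite samples.

\begin{theorem}\label{th1}
Let $0\leq\eps\leq\bar\eps$, $3\leq t\leq\sqrt n$ and $\gamma=\eps+t^{-2}$. There is $c>0$, depending only on $p,a,b,L,r$ and $\bar\eps$, such that
\begin{equation}\label{low1}
\Delta_n^{(1)}(2t,\eps)\geq c\min\Big\{\frac{t^4}{n\gamma},\ \frac{t^3}{\sqrt n}\Big\}.
\end{equation}
If moreover $t\leq\gamma\sqrt n$, then
\begin{equation}\label{low2}
\Delta_n^{(2)}(2t,\eps)\geq c\,\frac{t^6}{n^2\gamma^3}.
\end{equation}
\end{theorem}

The next two theorems show that these bounds identify the optimal ranges.

\begin{theorem}\label{th2}
Let $t_n\geq0$, and let $\eps_n\geq0$ be bounded. Then $\Delta_n^{(1)}(t_n,\eps_n)\to0$ if and only if
$$t_n=o\big(n^{1/6}+(n\eps_n)^{1/4}\big).$$
\end{theorem}

\begin{theorem}\label{th3}
Let $t_n\geq0$, and let $\eps_n\geq0$ be bounded. Then $\Delta_n^{(2)}(t_n,\eps_n)\to0$ if and only if
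$$t_n=o\big(n^{1/6}+\eps_n^{1/2}n^{1/3}\big).$$
\end{theorem}

\begin{remark}
The following consequences relate these results to (\ref{fan}).
\begin{enumerate}
\item For $\eps=0$ and $\max\{3,n^{1/6}\}\leq t\leq\sqrt n$, the bound (\ref{low1}) is $c\,t^3/\sqrt n$. In this region no estimator has, uniformly over $\F$, an error of smaller order than that in (\ref{fan}). The densities in the proof are infinitely differentiable on $[x_p-r,x_p+r]$, so the lower bounds also hold under Fan's hypothesis $|f'|\leq L$.
\item The range grows beyond $n^{1/6}$ exactly when $n^{1/3}\eps_n\to\infty$. For example, $\eps_n=n^{-1/5}$ gives the ranges $o(n^{1/5})$ and $o(n^{7/30})$ in Theorems \ref{th2} and \ref{th3}.
\item Any prescribed $t_n=o(n^{1/4})$ is reached in Theorem \ref{th2} with some $\eps_n\to0$, hence by an estimator with the same limit law as $x_{n,p}$. No bounded $\eps_n$ reaches a positive multiple of $n^{1/4}$. The same statements about the range hold for Theorem \ref{th3} with $n^{1/3}$.
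\item The lower bounds cover all estimators, whereas the estimators attaining them are randomized. We do not know whether nonrandomized symmetric estimators can attain them.
\end{enumerate}
\end{remark}

The construction also gives a Studentized result, for which we make no claim of optimality.

\begin{theorem}\label{th4}
Let $0\leq t_n=o(n^{1/3})$. There are randomized statistics $T_n$ and $S_n>0$ such that, uniformly for $F\in\F$ and $0\leq x\leq t_n$,
$$\frac{\PP_F\big(\pm\sqrt n(T_n-x_p)/S_n\geq x\big)}{\Pb(x)}=1+o(1),$$
and $\sup_{F\in\F}\PP_F(|S_n/\sigma_F-1|>\delta)=o(\Pb(t_n))$ for each $\delta>0$.
\end{theorem}

\section{Proofs of Theorems}\label{sec3}

The positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $p,a,b,L,r$ and the upper bound for $\eps$. They do not depend on the small constants called $\kappa$ below. All estimates are uniform in $F\in\F$.

Let $H=-\ln\Pb$. This function is increasing and convex, and
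\begin{equation}\label{H}
x\leq H'(x)\leq1+x,\qquad H''(x)\geq1-2x^{-2},\qquad x>0.
\end{equation}
The first pair of inequalities is the usual bound on Mills' ratio. For the last one, let $G$ be standard normal. Then $1-H''(x)=\mathrm{Var}(G\mid G>x)$, and given $G>x$ the overshoot $G-x$ is stochastically smaller than an exponential variable with mean $1/x$.

\subsection{Proof of Theorem \ref{th1}}

\emph{Three populations.} Fix smooth functions $g_1,g_2$ on $\mathbf R$ such that
\begin{itemize}
\item $g_1=-1/p$ on $(-\infty,-1]$, $g_1=1/(1-p)$ on $[1,\infty)$, and $g_2=0$ on both half-lines;
\item $g_1(u)=u$ and $g_2(u)=1$ for $|u|\leq1/2$;
\item $\int_{-1}^0g_1=-1/p$, $\int_0^1g_1=1/(1-p)$ and $\int_{-1}^0g_2=\int_0^1g_2=0$.
\end{itemize}
Fix $0<\ell\leq1/4$ with $2b^2\ell(\|g_1'\|_\infty+\|g_2'\|_\infty)\leq L$. Let $h>0$ be small, and let $0<\theta\leq\ell h$, $0\leq\beta\leq\ell h$ and $\beta^2\leq\theta$. On $[-p,1-p]$ define
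$$\psi(u)=\theta g_1(u/h)+\beta g_2(u/h),\qquad q_0=1,\qquad q_\pm=e^{\pm\psi}/M_\pm,$$
where $M_\pm$ makes $q_\pm$ a probability density. Put $v=\theta^2+\beta^2h$, so that $v=O(h\theta)$. We have $|\psi|\leq Ch$ and
$$\int_{-p}^0\psi=-\theta,\qquad\int_0^{1-p}\psi=\theta,\qquad\int\psi^2=\frac{\theta^2}{\sigma_p^2}+O\big(h(\theta^2+\beta^2)\big)=O(v).$$
Hence $M_\pm=1+O(v)$ and
\begin{equation}\label{MM}
\ln(M_+M_-)\leq\int(2\cosh\psi-2)\leq\theta^2/\sigma_p^2+Ch(\theta^2+\beta^2).
\end{equation}

The $p$-th quantile $u_\pm$ of $q_\pm$ satisfies $\int_0^{u_\pm}e^{\pm\psi}=\pm\theta+O(v)$. Thus $|u_\pm|\leq2\theta\leq h/2$. Since $\psi(u)=\beta+\theta u/h$ on this range,
\begin{equation}\label{ud}
u_\pm=\pm\theta e^{\mp\beta}+O(v),\qquad d_\pm:=q_\pm(u_\pm)=e^{\pm(\beta+\theta u_\pm/h)}\big(1+O(v)\big).
\end{equation}
In particular $d_\pm=1+O(h)$. For $j\in\{-,0,+\}$, let $F_j$ have density $a_0q_j(a_0x)$. Its quantile is $u_j/a_0$, where $u_0=0$. By the choice of $\ell$ and the inequality $rb<\min\{p,1-p\}$, all three laws belong to $\F$ when $h$ is small and $a_0,a_0d_+,a_0d_-\in[a,b]$.

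\emph{The basic inequality.} Let $T$ be any estimator, and let $\Delta$ be its worst error over $\F$ on $[0,2t]$ for the normalization $i$. Consider the event
$$\mathcal E=\{\sqrt n\,T\geq t\sigma\sqrt{1+\eps}\},$$
where $\sigma=\sigma_p/a_0$ if $i=1$ and $\sigma=\sigma_*$ if $i=2$. Under $F_0$ it is $\{R_n^{(i)}\geq t\}$. Under $F_\pm$ it is $\{R_n^{(i)}\geq t_\pm\}$, where, with $\lambda=\sqrt n/(\sigma_p\sqrt{1+\eps})$,
$$t_\pm=d_\pm(t-\lambda u_\pm)\quad\text{if }i=1,\qquad t_\pm=t-\lambda(a/a_0)u_\pm\quad\text{if }i=2.$$
Since $q_0^2=M_+M_-q_+q_-$, the Cauchy--Schwarz inequality gives, also for randomized $T$,
\begin{equation}\label{CS}
\PP_{F_0}(\mathcal E)^2\leq(M_+M_-)^n\,\PP_{F_+}(\mathcal E)\,\PP_{F_-}(\mathcal E).
\end{equation}
We shall choose the parameters so that
\begin{equation}\label{need}
t_\pm\in[t/2,2t],\qquad t_++t_-\geq2t,\qquad t_--t_+=2\lambda\theta\big(1+O(h)\big).
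\end{equation}
Then (\ref{CS}), Taylor's formula and (\ref{H}) give
\begin{align*}
4\Delta+n\ln(M_+M_-)&\geq H(t_+)+H(t_-)-2H(t)\\
&\geq t(t_++t_--2t)+\tfrac14(1-8t^{-2})(t_--t_+)^2.
\end{align*}
The last term is at least $n\theta^2\sigma_p^{-2}(1-C\gamma-Ch)$. Its leading part cancels that of (\ref{MM}), and we obtain
\begin{equation}\label{basic}
4\Delta\geq t(t_++t_--2t)-Cn\theta^2(\gamma+h)-Cn\beta^2h.
\end{equation}

\emph{Proof of (\ref{low1}).} For a small constant $\kappa>0$, take
$$a_0=\frac{a+b}2,\qquad\beta=0,\qquad\theta=\kappa\min\Big\{\frac{t^2}{n\gamma},\frac t{\sqrt n}\Big\},\qquad h=\frac\theta\ell.$$
By (\ref{ud}), $u_\pm=\pm\theta+O(\theta^2)$ and $d_\pm=1+\ell\theta+O(\theta^2)$. As $t\leq\sqrt n$,
$$t_\pm=t(1+\ell\theta)\mp\lambda\theta+O(\sqrt n\,\theta^2).$$
Since $\sqrt n\,\theta\leq\kappa t$, we get (\ref{need}) and $t_++t_--2t\geq\ell\theta t$ for small $\kappa$. Also $n\theta(\gamma+h)\leq C\kappa t^2$. So (\ref{basic}) yields $4\Delta\geq(\ell-C\kappa)t^2\theta$, and (\ref{low1}) follows on fixing $\kappa$ small.

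\emph{Proof of (\ref{low2}).} Now take
$$h=\frac{\kappa^2t^2}{n\gamma},\qquad\beta=\ell h,\qquad\theta=\frac{\kappa\beta t}{\gamma\sqrt n},\qquad a_0=\frac a{\min\{1,d_+,d_-\}}.$$
The inequalities $t\leq\gamma\sqrt n$ and $t\leq\sqrt n$ give
$$h\leq\kappa^2\gamma,\qquad\theta\leq\kappa\beta,\qquad\beta^2\leq\theta,\qquad v\leq2\kappa\beta\theta,\qquad\lambda\theta\leq C\kappa^3t.$$
Since $a_0=a(1+O(h))$, the three laws belong to $\F$. By (\ref{ud}),
$$u_++u_-=-2\theta\sinh\beta+O(v),\qquad u_+-u_-=2\theta\big(1+O(h)\big).$$
Thus (\ref{need}) holds and $t_++t_--2t\geq\lambda\beta\theta$ for small $\kappa$. Now (\ref{basic}) yields
$$4\Delta\geq(c\kappa-C\kappa^2)\,t^2\beta^2/\gamma.$$
Fixing $\kappa$ small and substituting the value of $\beta$ proves (\ref{low2}). \hfill$\Box$

\subsection{Auxiliary results}\label{aux}

Write $\zeta_n=(n\eps_n)^{1/4}$ in the case of Theorem \ref{th2}, and $\zeta_n=\eps_n^{1/2}n^{1/3}$ in the case of Theorem \ref{th3}. In both cases $\zeta_n/n^{1/6}$ is a positive power of $n\eps_n^3$, and $\zeta_n/(\eps_n\sqrt n)$ is a negative power of it. To prove sufficiency in these theorems we may assume that
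\begin{equation}\label{wlog}
n\eps_n^3\to\infty,\qquad n^{1/10}\leq t_n=o(\zeta_n).
\end{equation}
Indeed, we can enlarge $t_n$ to at least $n^{1/10}$, and pass to a subsequence along which $n\eps_n^3$ tends to infinity or is bounded. In the bounded case $t_n=o(n^{1/6})$. Then $\eps_n'=n^{-1/6}/t_n$ and $2t_n$ satisfy (\ref{wlog}), and $t_n^2(\eps_n+\eps_n')\to0$. By (\ref{H}), multiplying $x\leq t_n$ by $1+o(t_n^{-2})$ changes $H(x)$ by $o(1)$. So the result for $(2t_n,\eps_n')$ implies that for $(t_n,\eps_n)$.

Choose $\tau=\tau_n$ with $t_n=o(\tau)$ and $\tau=o(\zeta_n)$. Call an event \emph{negligible} if its probability is at most $Ce^{-c\tau^2}$, which is $o(\Pb(t_n))$. From now on $n$ is large. For a small constant $\kappa>0$, put
$$\eta=\min\{\eps_n/2,1\},\qquad\rho=\sqrt{1+\eta},\qquad Q=\kappa\eta\sqrt n.$$
Then $\tau=o(Q)$ and $\eta Q^2\to\infty$.

\emph{The random rank.} With $\mathrm B$ the beta function, let
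$$s=\sigma_p\sqrt{n+1},\qquad z_k=\frac{k-(n+1)p}s,\qquad\omega_k=\frac{p^k(1-p)^{n+1-k}}{\mathrm B(k,n+1-k)}.$$
Independently of the sample, draw an integer $K$ with
\begin{equation}\label{rank}
\PP(K=k)\ \propto\ \omega_k^{-1}e^{-\rho^2z_k^2/2}\,\mathbf 1(|z_k|\leq Q),
\end{equation}
and an independent variable $J$, uniform on $[-1/2,1/2]$. For small $\kappa$ we have $1\leq K\leq n-n_0$, where $n_0=\lfloor n(1-p)/2\rfloor$. Set $Y_0=X_{(K)}$ and
$$Z=z_K+\frac Js,\qquad W=s\ln\frac{F(Y_0)(1-p)}{(1-F(Y_0))p},\qquad V=\frac W\rho-\rho Z.$$
The variable $Z$ is observable, while $V$ and $W$ are not. Note that
\begin{equation}\label{WZ}
W-\rho^2Z=\rho V.
\end{equation}

\begin{lemma}\label{lem1}
There are independent variables $V^*$ and $W^*$ such that $V^*$ is standard normal, $\PP(|W^*|\leq Q/2)\to1$, $\EE e^{\eta(W^*)^2/10}\leq C$, and the following hold.
\begin{enumerate}
\item[(i)] The event $\{|V|>\tau\}\cup\{|W|>3Q\}$ is negligible.
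\item[(ii)] The ratio of the density of $(V,W)$ to that of $(V^*,W^*)$ is at most $1+o(1)$ on $[-\tau,\tau]\times[-3Q,3Q]$, and at least $1-o(1)$ on $[-\tau,\tau]\times[-Q/2,Q/2]$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Given $K=k$, the variable $F(Y_0)$ has the beta law with parameters $k$ and $n+1-k$. A change of variables shows that $W$ has conditional density $s^{-1}\omega_k\exp\{z_kw-\Psi(w)\}$, where
$$\Psi(w)=(n+1)\{\ln(1-p+pe^{w/s})-pw/s\}=w^2/2+O(|w|^3/\sqrt n).$$
The function $\Psi$ is convex. Put $\Omega(w)=\Psi(w)-w^2/(2\rho^2)$. For small $\kappa$,
\begin{equation}\label{Om}
\eta w^2/5\leq\Omega(w)\leq\eta w^2\quad\text{for }|w|\leq3Q,\qquad\Psi(\pm3Q)\geq4Q^2.
\end{equation}
Let $I=\int_{-3Q}^{3Q}e^{-\Omega}$, so that $c\leq I\sqrt\eta\leq C$. Give $W^*$ the density $e^{-\Omega}/I$ on $[-3Q,3Q]$. Its stated properties follow from (\ref{Om}) and $\eta Q^2\to\infty$.

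By (\ref{rank}), the density of $(V,W)$ at $(v,w)$ is proportional to
\begin{equation}\label{joint}
\exp\{-\rho^2z_k^2/2+z_kw-\Psi(w)\}\,\mathbf 1(|z_k|\leq Q)=e^{-\tilde v^2/2-\Omega(w)}\,\mathbf 1(|z_k|\leq Q).
\end{equation}
Here $z_k$ is the grid point nearest to $(w-\rho v)/\rho^2$, and $\tilde v=w/\rho-\rho z_k$, so that $|\tilde v-v|\leq1/s$.

For $|w|>3Q$, convexity and (\ref{Om}) give $\Psi(w)\geq4Q|w|/3$. For each $w$, the admissible $v$ form an interval of length $O(Q)$. Hence the integral of (\ref{joint}) over $|w|>3Q$ is at most $Ce^{-Q^2}$. Its integral over $|v|>\tau$, $|w|\leq3Q$ is at most $CIe^{-c\tau^2}$.

For $|v|\leq\tau$ we have $\tilde v^2=v^2+o(1)$, and the indicator equals $1$ if also $|w|\leq Q/2$. The total integral is therefore $\sqrt{2\pi}\,I(1+o(1))$, and (i) and (ii) follow. \hfill$\Box$

\begin{lemma}\label{lem2}
Let $\Xi$ be a random element independent of $(V,W)$, and take $(V^*,W^*)$ independent of $\Xi$. Let $N$ and $B\geq0$ be measurable functions of $(V,W,\Xi)$, and let $N^*,B^*$ be their values at $(V^*,W^*,\Xi)$. Suppose that $N^*$ is standard normal and independent of $(W^*,B^*)$, and that $\EE e^{cB^*}\leq C$. If a random variable $R$ satisfies
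$$t_n|R-N|\leq\delta_nB$$
outside a negligible event, where $0<\delta_n\to0$, then $\PP(\pm R\geq x)/\Pb(x)\to1$ uniformly for $0\leq x\leq t_n$.
\end{lemma}

\noindent\emph{Proof.} By symmetry it suffices to treat $R$. Lemma \ref{lem1} and (\ref{H}) give
\begin{align*}
\PP(R\geq x)&\leq(1+o(1))\,\EE\,\Pb(x-\delta_nB^*/t_n)+Ce^{-c\tau^2}\\
&\leq(1+o(1))\,\Pb(x)\,\EE e^{2\delta_nB^*}+Ce^{-c\tau^2},
\end{align*}
and $\EE e^{2\delta_nB^*}\to1$ by Jensen's inequality. In the other direction, Lemma \ref{lem1} gives
$$\PP(R\geq x)\geq(1-o(1))\,\Pb\big(x+\sqrt{\delta_n}/t_n\big)\,\PP\big(|W^*|\leq Q/2,\ B^*\leq\delta_n^{-1/2}\big)-Ce^{-c\tau^2}.$$
The probability on the right tends to $1$, and $\Pb(x+\sqrt{\delta_n}/t_n)\geq\Pb(x)e^{-3\sqrt{\delta_n}}$ by (\ref{H}). \hfill$\Box$

\medskip
\emph{The spacings.} Select at random $n_0$ of the observations exceeding $Y_0$, and order them as $Y_1<\dots<Y_{n_0}$. With $\Lambda=-\ln(1-F)$, set
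\begin{align*}
D_j&=\sqrt{p/(1-p)}\,(n_0-j+1)(Y_j-Y_{j-1}),\\
E_j&=(n_0-j+1)\{\Lambda(Y_j)-\Lambda(Y_{j-1})\}.
\end{align*}
Given $(K,J,Y_0)$, the selected observations are an i.i.d.\ sample from $F$ conditioned on $(Y_0,\infty)$. By R\'enyi's representation of exponential order statistics \cite{Re53}, the $E_j$ are independent standard exponential variables, independent of $(K,J,W)$. Because $n_0$ is fixed, each $D_j$ is almost surely a function of $(W,E_1,\dots,E_j)$ alone. This is the reason for subsampling.

\begin{lemma}\label{lem3}
There is $0<c_0\leq(1-p)/4$ such that, for small $\kappa$, the following hold on $\{|W|\leq3Q\}$. First,
$$\sqrt n(Y_0-x_p)=\sigma_FW+O\big((1+W^2)/\sqrt n\big).$$
Second, if $m\leq l\leq c_0n$ and $E_1+\dots+E_m\leq l$, then
$$D_j=\sigma_FE_j\big\{1+O\big(|W|/\sqrt n+l/n\big)\big\},\qquad1\leq j\leq m.$$
\end{lemma}

\noindent\emph{Proof.} On a fixed neighbourhood of $p$, the function $F^{-1}$ has a uniformly Lipschitz derivative, equal to $1/f(x_p)$ at $p$. The first claim follows since $F(Y_0)=p+\sigma_p^2W/s+O(W^2/n)$.

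Likewise, near $\Lambda(x_p)$ the function $\Lambda^{-1}$ has a uniformly Lipschitz derivative, equal to $(1-p)/f(x_p)$ at that point. For $0\leq j\leq m$ we have $\Lambda(Y_j)-\Lambda(x_p)=O(|W|/\sqrt n+l/n)$, which is small when $\kappa$ and $c_0$ are small. The mean value theorem gives the second claim. \hfill$\Box$

\medskip
The last lemma turns exponential variables of unknown scale into a Gaussian variable of the same scale. It is in the spirit of Lou, Bresler and Pananjady \cite{LBP24}, who use signed kernels to transform Erlang and other location models into Gaussian ones.

\begin{lemma}\label{lem4}
For each $y\geq1$ there is a random integer $1\leq M\leq401y^2$ with the following property. If $\Gamma$ is the sum of $M$ independent standard exponential variables, independent of $M$, then the total variation distance between the law of $\Gamma/(40y)$ and $\mathcal N(y,1)$ is at most $Ce^{-cy^2}$.
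\end{lemma}

\noindent\emph{Proof.} Put $\mu=40y^2$, $\alpha=41/40$ and $j_0=\lfloor10\mu\rfloor$. Let $\varphi$ be the density of $\mathcal N(\mu,40\mu)$, which is the target law for $\Gamma$. Expand
$$e^x\varphi(x)=\varphi(0)\exp\Big\{\alpha x-\frac{x^2}{80\mu}\Big\}=\sum_{j\geq0}h_j\frac{x^j}{j!}.$$
Differentiation gives $h_1=\alpha h_0>0$ and $h_{j+1}=\alpha h_j-jh_{j-1}/(40\mu)$. Since $j/(40\mu)\leq1/4$ for $j\leq j_0$, induction shows that
$$0<h_j/2\leq h_{j+1}\leq\alpha h_j,\qquad j\leq j_0.$$
Inserting $h_{j-1}\geq h_j/\alpha$ in the recurrence, we also get $h_{j+1}\leq h_j$ for $\alpha\mu\leq j\leq j_0$.

Let $q(x)=\sum_{j\leq j_0}h_jx^je^{-x}/j!$ for $x\geq0$, and $q(x)=0$ otherwise. The entire function $e^x\varphi(x)$ is bounded by $e^{5\mu}$ on the complex circle $|x|=4\mu$. Cauchy's estimates give
\begin{equation}\label{cauchy}
|q(x)-\varphi(x)|\leq e^{5\mu}2^{-j_0}\leq e^{-\mu},\qquad0\leq x\leq2\mu.
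\end{equation}
For $1\leq j\leq2\mu$, keeping one term of $q(j)$ and using Stirling's formula, we find
$$h_j\leq3\sqrt j\,q(j)\leq3\sqrt j\,(\varphi(j)+e^{-\mu}).$$
Put $j_1=\lceil3\mu/2\rceil$. It follows that $h_j\leq C\sqrt\mu$ for $j<j_1$, and that $h_j\leq h_{j_1}\leq Ce^{-c\mu}$ for $j_1\leq j\leq j_0$. For $j<j_1$, the gamma density $x^je^{-x}/j!$ has mass at most $e^{-c\mu}$ beyond $2\mu$. Therefore $\int_{2\mu}^\infty q\leq Ce^{-c\mu}$.

The mass of $\varphi$ outside $[0,2\mu]$ is $2\Pb(y)$. With (\ref{cauchy}), this gives $\|q-\varphi\|_1\leq Ce^{-cy^2}$. Take $\PP(M=j+1)\propto h_j$ for $0\leq j\leq j_0$. Then $\Gamma$ has density $q/\int q$, whose $L^1$ distance from $\varphi$ is at most $2\|q-\varphi\|_1$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

\emph{Necessity.} Suppose that, along a subsequence and for some $0<\delta\leq1$,
$$t_n\geq2t,\qquad t=\delta\max\{n^{1/6},(n\eps_n)^{1/4}\}.$$
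For large $n$ we have $3\leq t\leq\sqrt n$. Moreover $t^3/\sqrt n\geq\delta^3$ and
$$\frac{t^4}{n\gamma}\geq\frac12\min\Big\{\frac{t^4}{n\eps_n},\frac{t^6}n\Big\}\geq\frac{\delta^6}2.$$
By (\ref{low1}) and monotonicity in $t$, $\Delta_n^{(1)}(t_n,\eps_n)$ does not tend to $0$.

\emph{Sufficiency.} Assume (\ref{wlog}). Put $\nu=(\eps_n-\eta)/2$, so that $\eta/2\leq\nu\leq C\eta$ and $\rho^2+2\nu=1+\eps_n$. With $Z^+$ and $Z^-$ the positive and negative parts of $Z$, let
$$y_1=\tau+\rho^2Z^-/\sqrt\nu,\qquad y_2=\tau+\rho^2Z^+/\sqrt\nu,\qquad y=\max\{y_1,y_2\}.$$
Since $y^2\leq2\tau^2+C\kappa^2n$, we have $l:=802y^2\leq c_0n$ for small $\kappa$. Given $Z$, draw $M_1$ and $M_2$ from the laws of Lemma \ref{lem4} with parameters $y_1$ and $y_2$, independently of each other and of everything else. Define
$$T=Y_0+\sqrt{\frac\nu n}\,\bigg(\frac1{40y_1}\sum_{j=1}^{M_1}D_j-\frac1{40y_2}\sum_{j=M_1+1}^{M_1+M_2}D_j\bigg).$$

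Let $\Gamma_1,\Gamma_2$ be the corresponding sums of the $E_j$. Given $(V,W)$, they are independent and have the laws of Lemma \ref{lem4}. As $y_i\geq\tau$, we can construct on an enlarged space independent standard normal variables $G_1,G_2$, independent of $(V,W)$, such that
$$\Gamma_i/(40y_i)=y_i+G_i,\qquad i=1,2,$$
outside a negligible event. Discarding a further negligible event, we may assume that $|G_1|,|G_2|,|V|\leq\tau$ and $|W|\leq3Q$.

Then $\Gamma_i\leq80y_i^2$ and $M_1+M_2\leq l$, so Lemma \ref{lem3} applies. Since $\sqrt\nu(y_1-y_2)=-\rho^2Z$, it gives, with (\ref{WZ}),
$$\sqrt n(T-x_p)=\sigma_F\{\rho V+\sqrt\nu(G_1-G_2)\}+\xi,$$
where
$$|\xi|\leq C\bigg\{\frac{1+W^2}{\sqrt n}+\sqrt\eta\,y\Big(\frac{|W|}{\sqrt n}+\frac{y^2}n\Big)\bigg\}.$$
By (\ref{WZ}) again, $\sqrt\eta\,y\leq C(\tau+|W|)$. Also $|W|^3/(\eta n)\leq3\kappa W^2/\sqrt n$. Consequently
$$t_n|\xi|\leq C\bigg(\frac\tau{\eta\sqrt n}+\frac{\tau^2}{\sqrt{\eta n}}+\frac{\tau^4}{\eta n}\bigg)(1+\eta W^2).$$
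The first factor tends to $0$, because $\tau=o(Q)$ and $\tau=o((n\eta)^{1/4})$. We conclude by Lemma \ref{lem2}, applied to $R=R_n^{(1)}$ with
$$\Xi=(G_1,G_2),\qquad N=\frac{\rho V+\sqrt\nu(G_1-G_2)}{\sqrt{1+\eps_n}},\qquad B=1+\eta W^2.\eqno\Box$$

\subsection{Proof of Theorem \ref{th3}}

\emph{Necessity.} Argue as above with $t=\delta\max\{n^{1/6},\eps_n^{1/2}n^{1/3}\}$. If $\eps_n\leq n^{-1/3}$, then $t\leq t^{-2}\sqrt n$. Otherwise $t\leq\eps_n\sqrt n$. In both cases $t\leq\gamma\sqrt n$, so (\ref{low2}) applies. It remains to note that
$$\frac{t^6}{n^2\gamma^3}\geq\frac18\min\Big\{\frac{t^6}{n^2\eps_n^3},\frac{t^{12}}{n^2}\Big\}\geq\frac{\delta^{12}}8.$$

\emph{Sufficiency.} Assume (\ref{wlog}). Let $m=\lceil n^{2/3}\rceil$, and let $\bar D$ and $\bar E$ be the averages of the first $m$ of the $D_j$ and the $E_j$. Let $G$ be an independent standard normal variable, and define
$$A=\min\{\bar D,\sigma_*\},\qquad A'=\sqrt{(1+\eps_n)\sigma_*^2-\rho^2A^2},\qquad T=Y_0+\frac{A'G-\rho^2AZ}{\sqrt n}.$$
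Chernoff's bound gives
\begin{equation}\label{chern}
\PP(|\bar E-1|\geq x)\leq2e^{-mx^2/8},\qquad0\leq x\leq1.
\end{equation}
As $\tau^2=o(m)$, outside a negligible event we have $|\bar E-1|\leq1/2$ and $|W|\leq3Q$. There, Lemma \ref{lem3} with $l=2m$ and the inequality $\sigma_F\leq\sigma_*$ give
\begin{equation}\label{Aerr}
|A-\sigma_F|\leq|\bar D-\sigma_F|\leq C\big(|\bar E-1|+n^{-1/3}+|W|/\sqrt n\big).
\end{equation}
By Lemma \ref{lem3} and (\ref{WZ}),
$$\sqrt n(T-x_p)=\rho AV+A'G+\xi,\qquad\xi=(\sigma_F-A)W+O\big((1+W^2)/\sqrt n\big).$$
Put $B=1+\eta W^2+m\min\{(\bar E-1)^2,1\}$. By (\ref{Aerr}) and the inequality $2|xy|\leq x^2+y^2$,
\begin{equation}\label{xi}
t_n|\xi|\leq C\Big(\frac{t_n}{\eta^{1/2}n^{1/3}}+\frac{t_n}{\eta\sqrt n}\Big)B,
\end{equation}
and the factor in front of $B$ tends to $0$.

Take $\Xi=(G,E_1,\dots,E_m)$ and $N=(\rho AV+A'G)/(\sigma_*\sqrt{1+\eps_n})$. The variables $A$, $A'$ and $B$ are functions of $(W,E_1,\dots,E_m)$. Hence, given $(W^*,E_1,\dots,E_m)$, the variable $N^*$ is standard normal. It is therefore independent of $(W^*,B^*)$. Finally, $\EE e^{cB^*}\leq C$ by Lemma \ref{lem1} and (\ref{chern}). Lemma \ref{lem2} applied to $R=R_n^{(2)}$ completes the proof. \hfill$\Box$

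\subsection{Proof of Theorem \ref{th4}}

We may assume that $t_n\geq n^{1/10}$. Choose $\eps_n\to0$ so slowly that (\ref{wlog}) holds with $\zeta_n=\eps_n^{1/2}n^{1/3}$. With $\bar D$ as above, set
$$T_n=Y_0-\rho^2\bar DZ/\sqrt n,\qquad S_n=\rho\bar D.$$
Now $\rho\to1$ and $Q/\sqrt n\to0$. So Lemma \ref{lem1}(i), (\ref{chern}) and (\ref{Aerr}) give the claim about $S_n/\sigma_F$. In particular $S_n\geq\sigma_F/2$ outside a negligible event. By Lemma \ref{lem3} and (\ref{WZ}),
$$\sqrt n(T_n-x_p)/S_n=V+\xi/S_n,\qquad\xi=(\sigma_F-\bar D)W+O\big((1+W^2)/\sqrt n\big),$$
and $\xi$ again satisfies (\ref{xi}). Apply Lemma \ref{lem2} with $N=V$ and the same $B$. \hfill$\Box$

\end{document}
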